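# An Answer Can Be Priced Before It Is Understood: The Minimax Regret of Online Deferral with Learned Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert's worth can often be measured long before one knows how to correct its answers. We show that this determines the cost of online deferral with learned corrections. For every bounded loss and every totally bounded answer model, the minimax regret with $K$ experts over $T$ rounds equals the cost of learning one correction plus $K$ times the cost of a one-expert stopping problem. This holds up to logarithmic factors and an additive $\sqrt{KT}$. For experts with two modes of operation, the regret has the closed form
$$R(T)+\inf_n\{KR(n)+TV(n)\},$$
where $R$ is the regret of learning one correction and $V$ is the error of estimating its optimal risk. We obtain rates that are exact up to constants for smooth regression and for classification. Lipschitz corrections of four-dimensional answers have regret $\Theta(T^{2/3}+K^{3/7}T^{4/7})$, whereas existing methods for selecting among learners guarantee $\widetilde O(K^{1/3}T^{2/3})$. The upper bounds extend to changing availability and fees, and to contextual routers without a model of the risk.

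## 1 Introduction

In learning to defer, a router either predicts on its own or pays an expert (Madras et al., 2018; Mozannar and Sontag, 2020). Montreuil et al. (2026) let the learner correct the purchased answer before using it. They identify the resulting obstacle: a large observed loss may indicate a poor expert or merely a poor correction. Their algorithm covers the correction error with a wider confidence bound. This gives $\widetilde O(\sqrt T)$ regret when corrections have a fixed finite dimension and optimal risks are linear in known features.

That guarantee pays for learning the correction of every expert, although the oracle may use only one. Suppose a forecaster can subscribe to any of a hundred sensors, each needing its own elaborate calibration. Must it calibrate all of them to find the one worth keeping?

In general it need not. Two similar answers followed by similar outcomes are evidence that a sensor is informative, even when most of its calibration curve is unknown. Such evidence is costly, however, because the learner must keep predicting while collecting it. We determine the best possible balance.

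This paper makes three contributions.

(i) We characterize the minimax regret for general losses and answer models by a problem involving a single expert (Theorem 6.1). We then express it through two classical statistical quantities (Theorem 6.2).

(ii) We prove matching upper and lower bounds without logarithmic loss for Hölder regression and for classification from finite answers (Section 7). In the first model, polynomially many experts can cost no more than one. In the second, the optimal rate contains a factor $(\log S)^{-1/4}$, where $S$ is the number of possible answers.

(iii) We extend the upper bounds to arbitrary schedules of availability and fees, and to finite classes of contextual routers (Theorems 6.4 and 6.5).

## 2 Related work

**Learning to defer.** Duy et al. (2026) study online deferral with answers deployed unchanged. Our protocol is that of Montreuil et al. (2026), with the stronger comparator that may use any measurable correction. Their theorem allows history-dependent contexts and ours do not, so neither result contains the other.

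**Selecting among learners.** Suppose $K$ learners are trained only when selected and each has regret $n^{1-a}$ after $n$ selections. The best general guarantee we know is $\widetilde O(\sqrt{KT}+K^aT^{1-a})$ (Cutkosky et al., 2021; Latypov et al., 2025). Latypov et al. construct a family of problems for which this rate is necessary. We determine the rate for each given model and find that standard models admit polynomially smaller regret.

**Estimating optimal risk.** It is classical that a quadratic functional can be estimated faster than the underlying function (Bickel and Ritov, 1988; Laurent, 1996). Kong and Valiant (2018) develop this idea for learnability. Foster et al. (2019) and Lee et al. (2021, 2023) use fast value estimation in upper bounds for model selection, so that use is not new here. Our contribution is the exact trade-off and its converse.

**Techniques.** Our lower bound plants one expert among simulated ones, as in bandit lower bounds (Auer et al., 2002) and direct-sum arguments (Bar-Yossef et al., 2004). We pass from tests to estimators in the manner of Donoho and Liu (1991). The upper bounds adapt halving (Even-Dar et al., 2006; Karnin et al., 2013), online facility location (Alon et al., 2006) and policy elimination (Dudík et al., 2011).

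## 3 Background

**Responses and models.** Let $\ell(\widehat y,y)\in[0,1]$ be a measurable loss. A *response* $f$ is a measurable map from answers to predictions. Under a law $P$ of the answer and outcome $(M,Y)$, write
$$W_P(f)=\mathbb E_P\,\ell(f(M),Y),\qquad v(P)=\inf_fW_P(f).$$
We call $v(P)$ the *optimal risk* and $W_P(f)-v(P)$ the *excess* of $f$.

A *model* $\mathcal P$ is a nonempty set of such laws that share one outcome marginal and is totally bounded in total variation. The shared marginal lets any $K$ laws describe experts reporting on the same outcome. Total boundedness is used only for a minimax exchange, and no constant depends on covering numbers.

**Learning and valuation.** A learner chooses $f_t$ from its past observations and then sees a fresh pair from $P$. Let $\ell_t$ be its realized loss and $\rho_t\ge0$ the excess of $f_t$. The *learning curve* and *valuation curve* are
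$$R(n)=\inf_{\text{learners}}\ \sup_{P\in\mathcal P}\mathbb E\sum_{t\le n}\rho_t,\qquad 
V(n)=\inf_{\widehat v}\ \sup_{P\in\mathcal P}\big(\mathbb E(\widehat v-v(P))^2\big)^{1/2},$$
where $\widehat v$ uses $n$ samples. The curve $R$ is nondecreasing and subadditive, and $R(n)\le n$. The average loss of a minimax learner satisfies
$$\mathbb E\Big|\frac1n\sum_{t\le n}\ell_t-v(P)\Big|\le \frac{R(n)}n+\frac1{2\sqrt n}.\tag{1}$$
This is the accuracy available from deployed losses. The valuation error $V(n)$ can be much smaller.

All procedures may randomize. When an infimum is not attained, we use a procedure arbitrarily close to it. The letters $c,C$ denote positive constants that may change between occurrences. They are universal unless stated otherwise.

## 4 Protocol and comparator

**Protocol.** There are $K\le T$ experts with unknown laws $P_1,\dots,P_K\in\mathcal P$ and known fees $\beta_j\in[0,1]$. Rounds are independent. On round $t$ the policy chooses an action $I_t\in\{0,\dots,K\}$ and a response $f_t$. Action $0$ deploys a fixed prediction $h$ at no fee. Action $j\ge1$ pays $\beta_j$, reveals only expert $j$'s answer and deploys its image under $f_t$. The outcome is then revealed.

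**Oracle and regret.** Put $c_j=v(P_j)+\beta_j$ and $c_0=\mathbb E\,\ell(h,Y)$. Constant responses are allowed, so
$$c_0\ge v(P)\quad\text{for every }P\in\mathcal P.\tag{2}$$
The oracle pays $c_*=\min_jc_j$, and the *gap* of action $j$ is $c_j-c_*$. With $\rho_t=0$ on free rounds, the regret is
$$\operatorname{Reg}_T=\mathbb E\sum_{t\le T}\big(c_{I_t}-c_*+\rho_t\big).$$
Both the gap and the excess are nonnegative on every round. Let $\operatorname{Reg}^*(K,T)$ be the infimum over policies of the supremum over laws and fees. Throughout,
$$\lambda=T/K,\qquad L=1+\log T.$$

**Schedules.** In the scheduled variant, the fees and the set of available experts change between rounds. The schedule is arbitrary, fixed in advance and revealed one round at a time. Action $0$ is always available. We write $g_{t,j}$ for the gap of $j$ relative to the best available action on round $t$, and define regret with these gaps.

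## 5 Audit-Then-Commit

The policy first estimates optimal risks while keeping its prediction loss small. It then invests in a single correction.

### 5.1 Auditing one expert

An *audit* is a learner that stops at an almost surely finite time $\tau\ge0$ and returns an estimate $\widehat v\in[0,1]$. Its minimax cost is
$$\Psi(\lambda)=\inf_{\text{audits}}\ \sup_{P\in\mathcal P}\ \mathbb E\Big[\sum_{t\le\tau}\rho_t+\lambda\,|\widehat v-v(P)|\Big].\tag{3}$$
By (1),
$$\Psi(\lambda)\le2R(\lceil\lambda\rceil)+\sqrt\lambda.\tag{4}$$

A long audit of a clearly inferior expert is wasteful, so we also use shortened audits. The *$m$-truncation* runs an audit for at most $m$ rounds. It returns the audit's estimate if the audit has stopped, and the average realized loss otherwise.

**Lemma 5.1 (Truncation).** *Suppose an audit has cost at most $\psi$ in (3), and put $H=2\psi+\sqrt\lambda$. For every integer $1\le m\le\lambda$, its $m$-truncation has expected total excess at most $\psi$ and mean absolute error at most $H/m$.*

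For action $0$, averaging $m$ losses gives the same guarantees.

### 5.2 Choosing an action

Fix a minimax audit and let $r=\lceil CL\rceil$ for a large constant $C$. Each action passes through levels $k=0,\dots,\lfloor\log_2\lambda\rfloor$. Level $k$ consists of $r$ independent $2^k$-truncations. On completing it, the action receives the risk interval of radius $4H2^{-k}$ around their median estimate. The initial interval is $[0,16H]$. An action is *finished* once it completes its last level.

On each round, shift these intervals by the fees to obtain $[l_j,l_j+w_j]$. Let $U_t$ be the smallest upper endpoint among available actions. An available action is *unresolved* if it is unfinished and $l_j-w_j\le U_t$.

1. If some action is unresolved, choose one with the widest interval and continue its current audit for one round.
2. Otherwise the round is *settled*. Define the estimated gaps $\widehat g_{t,j}=l_j+w_j-U_t\ge0$.

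With fixed availability and fees, every round after a settled round is settled. The policy then commits to an action with $\widehat g_{t,j}=0$ and runs a fresh minimax learner on it. The scheduled rule is given in Appendix E.

**Lemma 5.2 (Cost of auditing).** *For every schedule, the expected regret on unsettled rounds is at most $CL^2KH$. There is an event of probability at least $1-1/T$, determined by the audit data, on which every available action on every settled round satisfies*
$$g_{t,j}\le\widehat g_{t,j}+16H/\lambda,\qquad \widehat g_{t,j}\le2g_{t,j}+16H/\lambda.\tag{5}$$

Appendix A proves both lemmas.

## 6 Theory

### 6.1 Regret guarantee and converse

Can another policy do substantially better? The main theorem shows that none can, in any model.

**Theorem 6.1 (Reduction to one expert).** *For every bounded loss, every model and all $1\le K\le T$,*
$$R(T)\le\operatorname{Reg}^*(K,T)\le R(T)+CL^2\big(K\Psi(T/K)+\sqrt{KT}\big)$$
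*and*
$$K\Psi(T/K)\le CL^2\big(\operatorname{Reg}^*(K,T)+\sqrt{KT}\big).$$

**Proof idea.** Given any policy, place one real expert among $K-1$ simulated experts. If the real expert is better, the policy must query it often. If it resembles the others, it receives a $1/K$ share of the queries and of the regret. This gives an inexpensive test of its optimal risk, and a search over thresholds turns the tests into an audit. Appendix B gives the proof.

### 6.2 A closed form

For $P,Q\in\mathcal P$, let $P\oplus Q$ describe an expert with two modes. It tosses a fair coin, answers according to $P$ or $Q$, and reports the coin along with its answer. Thus $v(P\oplus Q)=(v(P)+v(Q))/2$. A subscript $\oplus$ refers to the model of all such laws.

Two modes allow the same expert to be both hard to correct and hard to value. The models of Section 7 contain two-mode versions of their hard instances.

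**Theorem 6.2 (Learning and valuation determine regret).** *Let $R,V$ be the curves of any model $\mathcal P$, and put*
$$\Phi=R(T)+\inf_{n\ge0}\{KR(n)+TV(n)\}.$$
*Then*
$$\operatorname{Reg}^*_\oplus(K,T)\le CL^2\big(\Phi+\sqrt{KT}\big),\qquad 
\Phi\le CL^3\big(\operatorname{Reg}^*_\oplus(K,T)+\sqrt{KT}\big).$$

The three terms of $\Phi$ pay for learning the retained expert's correction, predicting while sampling every expert, and retaining a slightly inferior expert.

For polynomial curves, the logarithms can be removed. Call $(n,\varepsilon)$ *ambiguous* if, for some $u$, there are finitely supported priors $\mu_0$ on $\{v\ge u+\varepsilon\}$ and $\mu_1$ on $\{v\le u\}$ with
$$\operatorname{TV}\Big(\int P^{\otimes n}d\mu_0,\ \int P^{\otimes n}d\mu_1\Big)\le\frac14 .$$

**Theorem 6.3 (Bounds without logarithms).**

*(a) Let $0<a<1$, $0<b\le1/2$, $A\ge1$ and $D>0$. Suppose $R(m)\le Am^{1-a}$ and $V(m)\le Dm^{-b}$ for $1\le m\le T$. For every integer $1\le n\le T/K$,*
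$$\operatorname{Reg}^*(K,T)\le R(T)+C_{a,b}\big(KAn^{1-a}+TDn^{-b}\big).$$

*(b) Let $(n,\varepsilon)$ be ambiguous, with $1\le n\le T/2$. Let $\nu$ be a finitely supported prior on laws with a common optimal risk. Suppose every learner has expected total excess at least $r_n$ over $n$ rounds under $\nu$. Then*
$$\operatorname{Reg}^*_\oplus(K,T)\ge\min\{Kr_n/6,\ T\varepsilon/16\}.$$

For constant $A,D$ and $a\le b$, the choice $n=\lfloor\lambda^{1/(1-a+b)}\rfloor$ gives the rate
$$T^{1-a}+K^{1-\gamma}T^\gamma,\qquad\gamma=\frac{1-a}{1-a+b}.\tag{6}$$
When $b=a$, this is the known rate $K^aT^{1-a}$. When $b>a$, the improvement is polynomial. The regret then remains $O(T^{1-a})$, as for a single expert, for all $K\le T^{(1-a)(b-a)/b}$. Appendices C and D prove the two theorems.

### 6.3 Changing availability and contextual routing

A schedule can force the learner to use many experts, so one learning cost need not suffice. We instead compare with a planner that knows the optimal risks and the whole schedule but pays $R$ for each correction. Its cost is
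$$\mathrm{OPT}=\min_{j_1,\dots,j_T}\Big\{\sum_{t\le T}g_{t,j_t}+\sum_{j=1}^KR\big(|\{t:j_t=j\}|\big)\Big\},$$
where each $j_t$ must be available.

**Theorem 6.4 (Arbitrary schedules).** *For every model, there is a policy that satisfies, on every schedule,*
$$\operatorname{Reg}_T\le CL^2\big(\mathrm{OPT}+K\Psi(T/K)+\sqrt{KT}\big).$$

Finally, let the learner see an i.i.d. context $X_t$, of known law, before choosing. Fees, responses and the free prediction may depend on the context. Assume that each expert has a response that is optimal in every context. A router $\pi$ maps contexts to actions. Let $c(\pi)$ be its expected loss plus fee under optimal responses.

A *reweighting* replaces the context law by a known law that is absolutely continuous with respect to it, and keeps all conditional laws. The curves $R,V$ are defined for each reweighted family as in Section 3, with $(X,M)$ as the answer.

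**Theorem 6.5 (Contextual routers).** *Suppose $R(n)\le An^{1-a}$ and $V(n)\le An^{-b}$ for all $n\ge1$ under every reweighting, where $0<a\le b\le1/2$. Let $\Pi$ be a finite class of routers, each using at most $k\ge1$ experts. Put $\Lambda=1+\log(T|\Pi|)$. Some policy has expected total cost at most*
$$T\min_{\pi\in\Pi}c(\pi)+C_{A,a,b}\big(k^aT^{1-a}+(k\Lambda^2)^bK^{1-\gamma}T^\gamma\big).$$

No model of the conditional risk is required, and $\Pi$ need not contain the Bayes router. Appendix E proves both extensions.

## 7 Exact rates

**Smooth corrections.** Let $Y$ be uniform on $\{-1,1\}$ and $M$ uniform on $[0,1]^d$. Assume that $\mathbb E[Y\mid M=\cdot\,]$ lies in the unit ball of the Hölder space $C^s$. The loss is $(y-\widehat y)^2/4$ for $\widehat y\in[-1,1]$.

**Corollary 7.1.** *For $d\ge2s$ and all $1\le K\le T$, with constants depending only on $s$ and $d$,*
$$\operatorname{Reg}^*(K,T)\asymp T^{d/(2s+d)}+K^{1-\gamma}T^\gamma,\qquad
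\gamma=\begin{cases}\dfrac{2d}{3d+2s},&d\le4s,\\[2mm] \dfrac{d(d+4s)}{d^2+8sd+8s^2},&d\ge4s.\end{cases}$$

For Lipschitz corrections, the comparison with selection among learners is as follows.

| $d$ | Previous guarantee, up to logarithms | Minimax regret |
|---|---|---|
| 2 | $\sqrt{KT}$ | $\sqrt{KT}$ |
| 4 | $K^{1/3}T^{2/3}$ | $T^{2/3}+K^{3/7}T^{4/7}$ |
| 8 | $K^{1/5}T^{4/5}$ | $T^{4/5}+K^{5/17}T^{12/17}$ |

The bounds on $R$ and $V$ used here hold for any known design. Theorem 6.5 therefore applies when each $(X,M_j)\in[0,1]^d$ has a known law and a Hölder regression function. Taking a trivial context and constant routers shows that its powers of $K$ and $T$ cannot be improved.

**Finite answers.** Let $Y$ be uniform on $\{-1,1\}$, let the answer take values in $\{1,\dots,S\}$ with otherwise arbitrary law, and use zero-one loss.

**Corollary 7.2.** *Fix $\kappa>1$. For sufficiently large $S$ and $KS\log S\le T\le S^\kappa$, with constants depending only on $\kappa$,*
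$$\operatorname{Reg}^*(K,T)\asymp\sqrt{ST}+\frac{\sqrt{KST}}{(\log S)^{1/4}}.$$

Learning every expert's relabeling from an equal share of the rounds costs order $\sqrt{KST}$. This is suboptimal by an unbounded factor as $K$ and $S$ grow. Appendix F proves both corollaries.

## 8 Conclusion

Choosing among experts whose answers need correction costs one learning problem and $K$ audits. When optimal risks can be estimated faster than corrections can be learned, a policy can retain an expert before it knows how to use that expert well.

Our policies know the model, and the general characterization makes no computational claim. The matching lower bounds concern fixed availability. Adaptation to an unknown model and adversarially changing answer laws remain open.

## A Analysis of the audits

**Proof of Lemma 5.1.** Truncation cannot increase total excess. The event $\{\tau\le m\}$ contributes at most $\psi/\lambda\le\psi/m$ to the mean error. On $\{\tau>m\}$, the error multiplied by $m$ is at most
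$$\sum_{t\le\tau\wedge m}\rho_t+\Big|\sum_{t\le\tau\wedge m}\big(\ell_t-W_P(f_t)\big)\Big|.$$
The second sum is a stopped martingale with second moment at most $m$. The display therefore has mean at most $\psi+\sqrt m$. ∎

**Proof of Lemma 5.2.** Give each truncation its own independent sequence of observations, read only when it is run. This leaves the law of the actions and losses unchanged and defines all audits in advance.

By Markov's inequality, a level-$k$ estimate errs by more than $4H2^{-k}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-r/8}$. A union bound shows that all intervals are valid with probability at least $1-1/T$. The complement contributes $O(1)$ to regret. Assume from now on that the intervals are valid.

An optimal available action $j^*$ has $l_{j^*}\le U_t$, so it is finished or unresolved. Also, $U_t$ is at least the oracle cost and exceeds it by at most $w_{j^*}$. Finished actions have the smallest width, which is at most $16H/\lambda$.

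**Unsettled rounds.** The selected action $j$ has $w_j\ge w_{j^*}$ and cost at most $l_j+w_j\le U_t+2w_j$. Its gap is therefore at most $3w_j$. During level $k$ we have $w_j=16H2^{-k}$, and the level takes at most $r2^k$ rounds. Its gaps sum to at most $48rH$. Unconditionally, its expected excess is at most $r\psi$. Summing over actions and levels gives $CL^2KH$.

**Settled rounds.** Here $j^*$ is finished, which gives the first inequality in (5). For the second, note that $\widehat g_{t,j}\le g_{t,j}+w_j$. If $j$ is finished, then $w_j\le16H/\lambda$. Otherwise $w_j<l_j-U_t\le g_{t,j}$. ∎

**Upper bound in Theorem 6.1.** By (5), the retained action contributes at most $16TH/\lambda+O(1)=16KH+O(1)$ in expected gaps. Its learner contributes at most $R(T)$ in excess. Add the cost of the unsettled rounds. ∎

## B Proof of the converse

If all experts have the same law and zero fees, a single-expert learner can simulate the policy. It uses the constant response $h$ on free rounds. Hence $R(T)\le\operatorname{Reg}^*(K,T)$. It remains to bound $\Psi$.

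### B.1 From priors to uniform tests

**Lemma B.1.** *Let $\mathcal D$ be a class of tests that use at most $N$ observations and is closed under finite mixtures. Let $\mathcal P_0,\mathcal P_1\subseteq\mathcal P$ be nonempty. Suppose that for every pair of finitely supported priors on these sets, some test in $\mathcal D$ has average error probabilities summing to at most $e$. Then, for every $\eta>0$, one test in $\mathcal D$ has worst-case error probabilities summing to at most $e+\eta$.*

*Proof.* Choose finite $\eta/(4N)$-nets of the two sets in total variation. Each test gives a vector of error sums indexed by pairs of net points. These vectors form a convex subset of a finite-dimensional space. A distribution on pairs acts on them only through its two marginals. The minimax theorem therefore gives a test with all coordinates at most $e+\eta/2$. Replacing a net point by a nearby law changes an error probability by at most $\eta/4$. ∎

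### B.2 An inexpensive comparison

Assume $K\ge40$. Fix a policy whose regret is at most $B$ on all zero-fee instances. In this appendix, put $H=B/K+\sqrt\lambda$.

**Lemma B.2.** *Let $40H/\lambda\le\Delta\le1$ and $u\in[0,1]$. There is a single-expert procedure using at most $21\lambda$ rounds with the following properties.*

1. *If $v(P)\le u$, it reports "low" with probability at least $3/4$.*
2. *If $v(P)\in[u+\Delta,u+2\Delta]$, it reports "high" with probability at least $3/4$.*
3. *If $v(P)\ge u-\Delta$, its expected total excess is at most $3000H$.*

*Proof.* If either of the first two sets of laws is empty, use a constant report. Otherwise put
$$T'=\lceil40KH/\Delta\rceil,\qquad N=\lceil20T'/K\rceil.$$
Then
$$T'\le T,\quad \Delta T'\le41KH,\quad N-1\le T'/2,\quad N\le21\lambda,\quad \Delta N\le821H.$$
Let $\mathcal D$ consist of the procedures that make at most $N$ queries and always stop once the running sum of $\ell_t-u$ exceeds $2000H$. This class is closed under mixtures.

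**Excess.** If $v(P)\ge u-\Delta$, optional stopping shows that every member of $\mathcal D$ satisfies
$$\mathbb E\sum_{t\le\tau}\rho_t=\mathbb E\sum_{t\le\tau}(\ell_t-u)+(u-v(P))\,\mathbb E\tau\le2000H+1+\Delta N\le3000H.$$

**Simulation.** Fix finitely supported priors $\mu_0$ on the high laws and $\mu_1$ on the low laws. Place the real expert at a uniformly random index $J$. Draw the other laws independently from $\mu_0$ and simulate the first $T'$ rounds of the policy. Only queries to $J$ use real observations.

Stop and report "low" when $J$ has received $N$ queries or its running sum exceeds $2000H$. Report "high" if neither occurs. This procedure belongs to $\mathcal D$. We bound its errors using the uninterrupted simulation, in which $J$ receives $N_J$ queries.

**A low expert.** Every other action has gap at least $\Delta$, including action $0$ by (2). If $N_J<N$, those actions occupy at least $T'/2$ rounds. The error probability is thus at most $2B/(\Delta T')\le1/20$.

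**A high expert.** Now all $K$ laws are independent draws from $\mu_0$, so $J$ is independent of the simulated interaction. Hence
$$\Pr(N_J\ge N)\le\frac{T'}{KN}\le\frac1{20}.$$
On each round, the conditional expected loss minus $u$ is nonnegative. The expected sum of these quantities is at most $B+2\Delta T'\le83KH$. The part belonging to $J$ therefore has mean at most $83H$.

By Doob's inequality, the largest partial sum of centered losses over the first $N$ queries to $J$ has mean at most $\sqrt N\le5H$. The running sum thus exceeds $2000H$ within those queries with probability at most $88/2000<1/20$.

The two average errors sum to at most $3/20$. Apply Lemma B.1 with $\eta=1/10$. ∎

### B.3 Completing the proof of Theorem 6.1

If $K<40$, the claim follows from (4) and $R(T)\le\operatorname{Reg}^*(K,T)$.

Otherwise, construct an audit starting from the interval $[0,1]$. Write the current interval as $[u-\Delta,u+2\Delta]$. While $\Delta\ge40H/\lambda$, run $\lceil CL\rceil$ independent copies of the procedure in Lemma B.2. Keep $[u-\Delta,u+\Delta]$ if the majority reports "low", and keep $[u,u+2\Delta]$ otherwise. Finally, return any point of the last interval.

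If $v(P)$ lies in the middle third, either choice retains it. If it lies in an outer third, a correct majority retains it. There are $O(L)$ steps, using $O(L^2\lambda)$ rounds in total. For large $C$, Hoeffding's inequality makes the probability of ever losing $v(P)$ so small that this event contributes $O(1)$ to (3).

A copy started while the interval contains $v(P)$ has expected excess at most $3000H$. The last interval has length below $120H/\lambda$. Thus $\Psi(\lambda)\le CL^2H$. Multiply by $K$ and let $B$ decrease to $\operatorname{Reg}^*(K,T)$. ∎

## C Proof of the closed form

### C.1 Two reductions

The first reduction shows that abandoning an expert with probability up to one half does not avoid its learning cost.

**Lemma C.1 (Restarting).** *Fix $n\ge1$, a finitely supported prior $\mu$ and a set $\mathcal Q\subseteq\mathcal P$. Consider a procedure that queries one expert with law $P\oplus Q$, where $P\sim\mu$. Suppose that for each $Q\in\mathcal Q$ it makes at least $n$ queries with probability at least $1/2$ and has expected total excess $e(Q)$. Then one learner has expected $n$-round excess at most $6e(Q)$ under every $Q\in\mathcal Q$.*

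*Proof.* Run independent attempts of the procedure, each with a fresh $P\sim\mu$ and each stopped after at most $n$ queries. Simulate the coins and the first mode. For the second mode, use a real observation and the corresponding part of the procedure's response. Stop after $n$ real observations, which takes $2n$ queries in expectation.

Let $G$ count the attempts started, and imagine the last one completed. The expected number of these attempts that make $n$ queries is at most $2n/n+1=3$. Wald's identity gives $\mathbb EG\le6$.

The excess of a response under $P\oplus Q$ is the average of its excesses in the two modes. The coin is independent of that response, so each attempt has expected real excess at most $e(Q)$. A second use of Wald's identity proves the claim. ∎

**Lemma C.2 (Testing).** *Suppose $(n,\varepsilon)$ is not ambiguous. For every $u$ and $\delta\le1/2$, a test using $Cn\log(1/\delta)$ samples distinguishes $v\le u$ from $v\ge u+\varepsilon$ with both errors at most $\delta$.*

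*Proof.* We may assume both sets are nonempty. Every pair of priors admits an $n$-sample test with error sum below $3/4$. Lemma B.1 gives one test with worst-case error sum at most $4/5$. Its acceptance probabilities on the two sets are separated by $1/5$. Repeat it independently and threshold the acceptance frequency. ∎

### C.2 Proof of Theorem 6.2

Using one learner per mode gives $R_\oplus(T)\le2R(T)$. Considering $P\oplus P$ gives $R_\oplus(T)\ge R(T)$. Put $\phi=\inf_n\{R(n)+\lambda V(n)\}$. By Theorem 6.1, it suffices to prove
$$\Psi_\oplus(\lambda)\le6\phi,\qquad \phi\le CL\big(\Psi_\oplus(\lambda)+1\big).$$

**Upper bound.** The case $n=0$ is immediate. For $n\ge1$, query until each mode has appeared $n$ times, which takes at most $4n$ rounds in expectation. In each mode, restart a minimax learner after every $n$ observations. At most six learners are started in expectation. Averaging the two modes' risk estimates gives an audit of cost at most $6R(n)+\lambda V(n)$.

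**Ambiguity forces learning.** Take a two-mode audit of cost at most $\psi=\Psi_\oplus(\lambda)+1$, and put $\varepsilon=40\psi/\lambda$. Suppose $(n,\varepsilon)$ is ambiguous, with witnesses $u,\mu_0,\mu_1$. Fix $Q$ and let
$$E=\{\widehat v\le(u+v(Q))/2+\varepsilon/4\}.$$
Write $\Pr_i$ for the law of the audit on $P\oplus Q$ with $P\sim\mu_i$. Markov's inequality bounds both $\Pr_0(E)$ and $\Pr_1(E^c)$ by $1/10$. The event $\{\tau\le n\}\cap E^c$ depends on at most $n$ samples from $P$. Therefore
$$\Pr\nolimits_0(\tau\le n)\le\Pr\nolimits_0(E)+\Pr\nolimits_1(E^c)+\tfrac14<\tfrac12 .$$
This holds for every $Q$, so Lemma C.1 gives $R(n)\le6\psi$.

**Testing gives valuation.** If $(n,\varepsilon)$ is ambiguous for every $n$, then $R\le6\psi$. By (1) and boundedness, $V(n)\to0$, and so $\phi\le6\psi$.

Otherwise let $n_0\ge1$ be the first sample size that is not ambiguous. Then $R(n_0)\le R(n_0-1)+1\le7\psi$. Apply Lemma C.2 at the thresholds $0,\varepsilon,2\varepsilon,\dots$, ending with the first one that is at least $1$. There are at most $\lambda+2$ thresholds. On one common sample of size $n'\le CLn_0$, all tests are correct with probability at least $1-\lambda^{-2}$.

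Return the smallest threshold reported "low", clipped to $[0,1]$, or $1$ if there is none. When all tests are correct, this is within $\varepsilon$ of $v(P)$. Hence $V(n')\le\varepsilon+1/\lambda$. Subadditivity gives $R(n')\le CL\psi$, so $\phi\le CL\psi$. ∎

## D Bounds without logarithms

### D.1 Proof of Theorem 6.3(a)

Constants here may depend on $a$ and $b$. Write $w(m)=2Dm^{-b}$, and let $c(\mathcal S)=\min_{j\in\mathcal S}c_j$ for a set of actions $\mathcal S$.

A *probe of size $m\ge1$* makes $\lceil m\rceil$ fresh queries to an expert while running a minimax learner. Its expected excess is at most $CAm^{1-a}$. It returns an estimate $\widehat c_j$ whose error $e_j=|\widehat c_j-c_j|$ satisfies $\mathbb Ee_j^2\le w(m)^2$. The model determines $c_0$, so probing action $0$ needs no rounds.

**A tournament.** Given $\mathcal S$ and $m$, start from $\mathcal S_0=\mathcal S$. At step $i$, probe every member of $\mathcal S_i$ at size $m(3/2)^i$ and keep the $\lceil|\mathcal S_i|/2\rceil$ lowest estimates. Stop when a single winner remains. At every executed step, $2^i\le K$ and $|\mathcal S_i|\le2|\mathcal S|2^{-i}$. In particular, all probes have size at most $T$ when $m\le n$.

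Let $\bar e_i$ be the average error at step $i$. Its mean is at most $w(m)(3/2)^{-bi}$. The survivors have average error at most $2\bar e_i$, and their average estimate is at most the overall average. The average true cost therefore increases by at most $3\bar e_i$.

If the best member is removed, some survivor has an estimate no larger than its estimate and an error at most $2\bar e_i$. The minimum cost therefore increases in expectation by at most $3w(m)(3/2)^{-bi}$.

Put $\Gamma(\mathcal S)=\sum_{j\in\mathcal S}(c_j-c(\mathcal S))$. Summing geometric series gives three bounds:

- The winner $J$ satisfies $\mathbb E[c_J-c(\mathcal S)]\le Cw(m)$.
- The expected sum of $c_{I_t}-c(\mathcal S)$ over the tournament is at most $Cm(\Gamma(\mathcal S)+Kw(m))$.
- The expected total excess is at most $CKAm^{1-a}$.

**Screening.** We control $\Gamma$ by running tournaments of increasing size. Set
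$$w=w(n),\qquad m_k=n2^{-k},\qquad \theta_k=w2^{7k/8}.$$
Since $b\le1/2$, we have $w(m_k)\le w2^{k/2}\le\theta_k$.

Start with all actions in $\mathcal S$ and run stages $k=\lfloor\log_2n\rfloor,\dots,0$. At stage $k$, obtain a winner $J$ from a tournament of size $m_k$. Probe all of $\mathcal S$ afresh at size $m_k$ and remove every $j$ with $\widehat c_j>\widehat c_J+\theta_k$. After stage $0$, commit to its winner and run a minimax learner.

**Loss of the best action.** The winner is never removed. The best member $j^*$ is removed only if $e_{j^*}+e_J>\theta_k$. Given the tournament, this has probability at most $4w(m_k)^2/\theta_k^2$. The expected increase in $c(\mathcal S)$ at stage $k$ is therefore at most
$$C\,w(m_k)^3/\theta_k^2\le Cw2^{-k/4}.$$
The total increase has mean at most $Cw$. Charging it on all $T$ rounds costs $CTw$.

**Cost of screening.** Each survivor of stage $k$ satisfies
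$$c_j-c(\mathcal S)\le\theta_k+e_j+e_J+c_J-c(\mathcal S).$$
The next active set thus has $\mathbb E\Gamma\le CK\theta_k$. The first stage has $m_k<2$ and $\Gamma\le2(K+1)$. Over all stages, including the fresh probes, the expected sum of $c_{I_t}-c(\mathcal S)$ is at most
$$CK+CK\sum_km_k\theta_k\le CK+CKnw\sum_k2^{-k/8}\le CK+CTw.$$
The expected excess over all stages is at most $CKAn^{1-a}$, which also absorbs the term $CK$. Commitment adds at most $R(T)+CTw$. If the horizon ends during screening, the same bounds apply because all omitted terms are nonnegative. ∎

### D.2 Proof of Theorem 6.3(b)

Consider a policy with worst-case regret $B<T\varepsilon/16$. Use zero fees and give expert $j$ the law $P_j\oplus Q_j$, with independent $P_j\sim\mu_0$ and $Q_j\sim\nu$. For some index $j$, the expected excess on queries to $j$ is at most $B/K$. Let $N_j$ count those queries, and fix any $Q_j$ in the support of $\nu$.

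If $P_j$ is instead drawn from $\mu_1$, every other action has gap at least $\varepsilon/2$. Since $n\le T/2$, we then have $\Pr(N_j<n)\le4B/(T\varepsilon)\le1/4$. This event depends on at most $n$ samples from $P_j$. By ambiguity, $\Pr(N_j\ge n)\ge1/2$ under $\mu_0$.

Simulating the other experts gives a procedure to which Lemma C.1 applies. Averaging its conclusion over $\nu$ yields $r_n\le6B/K$. ∎

## E Schedules and contexts

### E.1 Proof of Theorem 6.4

Run the audits of Section 5.2. They do not use data from settled rounds. Conditional on the audit data, the settled rounds and their estimated gaps are therefore fixed. We assume (5), whose failure costs $O(1)$. All time sums below run over settled rounds.

**Learners as facilities.** For each action $j$ and $0\le k\le\log_2T$, create a facility $i=(j,k)$. It selects $j$ and restarts a minimax learner after every $2^k$ uses. Put $F_i=R(2^k)+1$ for experts and $F_i=1$ for action $0$. Using facility $i$ a total of $n$ times incurs expected excess at most $F_i+nF_i2^{-k}$. Define
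$$d_{t,i}=\widehat g_{t,j}+F_i2^{-k},$$
with $d_{t,i}=\infty$ if $j$ is unavailable.

**Fractional rule.** We follow the multiplicative-update and rounding approach of Alon et al. (2006). Initialize every weight $x_i$ to $\delta=1/\sum_iF_i$, so that $\log(1/\delta)\le CL$.

On round $t$, raise a level $z$ from zero. While $\sum_{i:d_{t,i}\le z}x_i<1$, increase the weights in this sum at rates $dx_i/dz=x_i/F_i$. Let $z_t$ be the first level at which the sum is at least one.

The quantity $\sum_iF_ix_i$ starts at one and increases by at most $z_t$ on round $t$. No weight exceeds one. Integrating the growth rule therefore gives
$$\sum_t(z_t-d_{t,i})_+\le F_i\log(1/\delta)\quad\text{for every }i.$$
For any sequence of available facilities $i_t$, it follows that
$$Z:=\sum_tz_t\le\sum_td_{t,i_t}+CL\sum_{i\text{ used}}F_i.$$
Take a sequence attaining $\mathrm{OPT}$. If it uses action $j$ a total of $n_j\ge1$ times, assign those uses to facility $(j,\lfloor\log_2n_j\rfloor)$. By (5), we obtain $Z\le CL(\mathrm{OPT}+KH)$.

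**Rounding.** Draw independent unit exponential variables $\xi_i$, and call facility $i$ open once $Lx_i\ge\xi_i$. On round $t$, use an open facility with $d_{t,i}\le z_t$. If there is none, predict for free. This happens with probability at most $e^{-L}\le1/T$.

The expected sum of $F_i$ over open facilities is at most $L(1+Z)$. These choices are independent of the learners' data. By (5), the regret on settled rounds is at most $16KH+Z+L(1+Z)+O(1)$. Lemma 5.2 completes the proof. ∎

### E.2 Proof of Theorem 6.5

Constants here may depend on $A,a,b$. By doubling, we may use learners with expected excess at most $Cn^{1-a}$ at every time $n$. Put $\bar N=K\lambda^{1/(1-a+b)}\le T$. Run phases of lengths $N=1,2,4,\dots$ while $N\le\bar N$, maintaining a set $\Pi'\subseteq\Pi$ of surviving routers.

**Sampling.** For a distribution $q$ on $\Pi'$, let $q(j\mid x)$ be the induced probability of action $j$. Choose $q$ to maximize
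$$\mathbb E\sum_{j\in\{\pi(X):\pi\in\Pi'\}}\log q(j\mid X).$$
This expectation involves finitely many action patterns. Differentiating toward each router gives the design condition of Dudík et al. (2011):
$$\mathbb E\big[1/q(\pi(X)\mid X)\big]\le K+1\quad\text{for all }\pi\in\Pi'.\tag{7}$$
On each round, follow an independent draw from $q$. The data of each expert are then i.i.d. from a known reweighting. By concavity, fresh learners incur expected excess at most $CK^aN^{1-a}$ during the phase.

**Valuing a router.** Fix $\pi\in\Pi'$. For each action $j$ and $0\le i\le\lceil\log_2T\rceil$, consider the stratum
$$G=\{x:\pi(x)=j,\ 2^{-i}\le q(j\mid x)<2^{1-i}\}.$$
Write $p_G$ for its mass and $i_G$ for its index $i$. At most $Ck\Lambda$ strata have positive mass. By (7), $\sum_Gp_G2^{i_G}\le2(K+1)$, and the uncovered contexts have mass at most $(K+1)/T$.

Retain each round with $X_t\in G$ and $I_t=j$ with probability $2^{-i}/q(j\mid X_t)$. The retained observations are i.i.d. from the law conditioned on $G$. Their number is binomial with mean $n_G=Np_G2^{-i_G}$.

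Split these observations into $\lceil C\Lambda\rceil$ groups and take the median of the groups' risk estimates, using sample means for action $0$. Chernoff's inequality for the count and Chebyshev's inequality within groups give error at most $C(\Lambda/n_G)^b$. This bound is trivial when $n_G=O(\Lambda)$. With large constants, it holds for all routers, strata and phases with probability at least $1-1/T$.

Weight the estimates by $p_G$ and add the known expected fee. By Hölder's inequality, the error in $c(\pi)$ is at most
$$C\Big(\frac\Lambda N\Big)^b\sum_Gp_G^{1-2b}\big(p_G2^{i_G}\big)^b+\frac{K+1}T\le C\Big(\frac{kK\Lambda^2}N\Big)^b=:\varepsilon_N.$$

**Elimination.** Remove routers whose estimates exceed the smallest by more than $2\varepsilon_N$. On the confidence event, an optimal router survives and all survivors have gap at most $4\varepsilon_N$. After the last phase, commit to one survivor.

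The gaps sum to at most $CT\varepsilon_{\bar N}=C(k\Lambda^2)^bK\lambda^\gamma$. The expected excess is at most $CK^a\bar N^{1-a}=CK\lambda^\gamma$ during the phases and $Ck^aT^{1-a}$ afterward. Ending a phase early at the horizon can only reduce these sums. ∎

## F Proofs of the exact rates

### F.1 Proof of Corollary 7.1

The model is totally bounded by the Arzelà–Ascoli theorem. Write $g=\mathbb E[Y\mid M=\cdot\,]$, so that $v=(1-\|g\|_2^2)/4$ and the excess of $f$ is $\|f-g\|_2^2/4$. Put
$$a=\frac{2s}{2s+d},\qquad b=\min\Big\{\frac{4s}{4s+d},\frac12\Big\}.$$
The one-expert calculations below are classical (Laurent, 1996; Ingster and Suslina, 2003; Tsybakov, 2009).

**Upper bound.** Consider piecewise polynomials of degree at most $\lfloor s\rfloor$ on a grid of $q^d$ cubes. They approximate $g$ uniformly within $Cq^{-s}$. Let $(\chi_i)$ be an orthonormal basis of this space under the known design.

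The clipped projection estimator has expected excess at most $C(q^{-2s}+q^d/n)$. Optimizing $q$ and summing over rounds gives $R(n)\le Cn^{1-a}$. For $n\ge2$, the statistic
$$\frac1{n(n-1)}\sum_{t\ne t'}Y_tY_{t'}\sum_i\chi_i(M_t)\chi_i(M_{t'})$$
estimates $\|g\|_2^2$ with bias at most $Cq^{-2s}$ and variance at most $C(1/n+q^d/n^2)$. Taking $q=\lceil n^{2/(4s+d)}\rceil$ gives $V(n)\le Cn^{-b}$. Neither bound uses uniformity of the design. Theorem 6.3(a) now gives (6).

**Hard laws.** Fix a nonzero smooth function $\varphi$ with mean zero and compact support in $(0,1)^d$. For signs $\sigma$ indexed by $\{0,\dots,q-1\}^d$, let
$$g_\sigma(m)=\theta q^{-s}\sum_i\sigma_i\varphi(qm-i),\qquad \delta^2=\|g_\sigma\|_2^2=\theta^2\|\varphi\|_2^2\,q^{-2s}.$$
Consider all such laws with $\theta\ge0$ below a small constant. Their two-mode combinations belong to the Hölder model after placing the modes in the two halves of the cube. This preserves the uniform design, and the functions join smoothly because they vanish near the boundary. We may therefore apply Theorem 6.3(b) to this family.

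**Learning.** Take a small fixed $\theta>0$, uniform signs and $q=\lceil n^{1/(2s+d)}\rceil$. All these laws have the same optimal risk. Flipping one sign changes the law of $n$ samples by Kullback–Leibler divergence at most $Cn\delta^2q^{-d}\le C\theta^2$. Assouad's lemma gives average excess at least $c\delta^2$ on each of the first $n$ rounds. Hence $r_n\ge cn^{1-a}$ and $R(T)\ge cT^{1-a}$.

**Ambiguity.** Compare $g=0$ with uniform signs at $q=\lceil n^{2/(4s+d)}\rceil$. With $\sigma'$ an independent copy of $\sigma$, the chi-square divergence between the two $n$-sample laws is
$$\mathbb E\big(1+\langle g_\sigma,g_{\sigma'}\rangle\big)^n-1\le\exp\big(n^2\delta^4q^{-d}/2\big)-1\le e^{C\theta^4}-1 .$$
Their optimal risks differ by $\delta^2/4\ge cn^{-4s/(4s+d)}$. Similarly, the functions $\theta\varphi$ and $\theta(1+n^{-1/2})\varphi$ have $n$-sample Kullback–Leibler divergence at most $C\theta^2$ and optimal risks $cn^{-1/2}$ apart. For small $\theta$, the pair $(n,cn^{-b})$ is therefore ambiguous.

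For $K\ge2$, apply Theorem 6.3(b) with $n=\lfloor\lambda^{1/(1-a+b)}\rfloor$ and combine it with $\operatorname{Reg}^*\ge R(T)$. For $K=1$, the latter bound suffices. Substituting $a$ and $b$ in (6) gives the stated exponents. ∎

### F.2 Proof of Corollary 7.2

Let $p_+$ and $p_-$ be the answer laws given the two outcomes. Then $v=\frac12-\frac14\|p_+-p_-\|_1$. We use two published results.

- Jiao et al. (2018, Section III): suppose $m\ge2$ and $\log m\le\kappa\log S$. From independent samples of $\operatorname{Poisson}(m)$ size from two unknown laws on $S$ symbols, their $L_1$ distance can be estimated with mean squared error $O_\kappa(S/(m\log m))$.
- Canonne et al. (2022, Theorem 1.1, whose lower bound uses the uniform reference): there is $\alpha\in(0,1)$ such that, for $0<\eta\le1$, distinguishing $\|p-\mathrm{unif}\|_1\le\alpha\eta$ from $\|p-\mathrm{unif}\|_1\ge\eta$ with probability $4/5$ requires $\Omega(S/(\eta^2\log S))$ samples.

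Put $n=\lfloor T/(K\sqrt{\log S})\rfloor$, so that $S\le n\le T/2$.

**Upper bound.** Empirical risk minimization over the $2^S$ responses gives $R(m)\le C\sqrt{Sm}$. Also,
$$V(m)\le C\sqrt{S/(m\log S)}\quad\text{for }1\le m\le T.$$
This is trivial for $m\le\sqrt S$. For larger $m$, take a $\operatorname{Poisson}(m/2)$ number of the samples, split them by outcome and apply the first result. That number exceeds $m$ with probability at most $e^{-cm}$, which is negligible. Theorem 6.3(a) with $a=b=1/2$ gives the upper bound.

**Lower bound.** Work with $S'=2\lfloor S/4\rfloor$ symbols, so that two-mode answers fit within $S$ symbols.

For learning, let $M$ be uniform and let $\mathbb E[Y\mid M]$ equal $\sigma_i\delta$ and $-\sigma_i\delta$ on the $i$th pair of symbols, with uniform signs and $\delta=c\sqrt{S/n}$. Every such law has optimal risk $(1-\delta)/2$. One sign flip has $n$-sample divergence at most $Cn\delta^2/S$. For small $c$, Assouad's lemma gives $r_n\ge c'\sqrt{Sn}$. The same argument at horizon $T$ gives $R(T)\ge c'\sqrt{ST}$.

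For ambiguity, let $p_-$ be uniform and put $\eta=c\sqrt{S/(n\log S)}$. Samples of $(M,Y)$ can be simulated from samples of $p_+$. If $(n,(1-\alpha)\eta/4)$ were not ambiguous, Lemma C.2 would solve the testing problem in the second result with $Cn$ samples. This is impossible for small $c$.

Both terms in Theorem 6.3(b) are now at least a constant times $\sqrt{KST}/(\log S)^{1/4}$. Combining this with $\operatorname{Reg}^*\ge R(T)$ completes the proof. ∎
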